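\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\mR{\mathbb R}
\def\mZ{\mathbb Z}
\def\mS{\mathcal S}
\def\mU{\mathcal U}
\def\mB{\mathcal B}
\def\mE{\mathcal E}
\def\mI{\mathcal I}

\begin{document}

\title{\bf Least Squares Approximation under Arbitrary Heterogeneity: The Exact Cost of One-Round Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we determine how much communication is needed to match the global estimator in one round when the workers hold arbitrarily different designs. The distributed least squares approximation (DLSA) of Zhu, Li and Wang is globally efficient if the $N$ observations are spread evenly over $K=o(\sqrt N)$ workers, the loss is smooth, and every worker can identify the $p$-dimensional parameter by itself. We construct a one-round estimator that is globally efficient without any of these requirements, under moment and continuity conditions on the score. Its leading cost is $B^*=\frac12\lfloor p^2/4\rfloor\log_2\kappa$ bits per worker, where $\kappa\le 1+N/K$ measures the ill-conditioning of the local designs. This cost is exact, including the constant. For linear, logistic and Poisson regression with many large workers, a diverging budget of $B\gg K^{-1}\log N$ bits per worker gives a best possible asymptotic relative efficiency of $\min(1,B/B^*)$.

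\noindent{\bf KEY WORDS:} Distributed System; Heterogeneous Design; Asymptotic Efficiency; Communication Lower Bound.
\end{abstract}

\section{Introduction}

Large datasets are usually stored where they were collected. A worker may then hold the records of one region or one month, and its covariates may look quite unlike the pooled covariates. Some combinations of them may be nearly constant on that worker, so that its local regression is ill-conditioned or singular although the pooled regression is well behaved. We ask whether a master that hears from each worker only once can still match the global estimator, and how many bits this takes. Throughout, $N$ is the total sample size, $K$ is the number of workers, $n=N/K$, and the dimension $p$ is fixed.

Existing methods fall into two groups. Iterative methods recover global efficiency by further rounds of communication \citep{huang,jordan}. One-round methods mostly combine local estimators \citep{lin,zhang}. Our starting point is the DLSA method of \citet{zhu}, which weights the local estimators by their Hessians. Their Theorem 1 gives global efficiency under heterogeneous covariates. It requires $K=o(N^{1/2})$, comparable local sample sizes, a three times differentiable loss, and identifiability with a nonsingular information matrix on every worker.

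Later work has concentrated on the bias of the local fits. \citet{gu} reach $K=o(N^{2/3})$ by a bias correction, still with comparable sample sizes and uniformly positive definite local Hessians. \citet{montagnani} transmit third derivatives and study the gain by simulation. For quantile regression, averaging cannot go beyond $K=o(N^{1/2})$ \citep{volgushev}. Other one-round methods describe the loss function itself. \citet{huggins} use polynomial approximations, which at a fixed degree leave an error that does not vanish. \citet{saleh} use a multi-resolution code and obtain nearly optimal rates for a nonparametric class of convex losses with identically distributed data.

Lower bounds on communication have been developed by \citet{duchi}, \citet{barnes} and \citet{cai24}, among others. The closest in spirit to ours is that of \citet{cai22}, who show that non-interactive protocols pay extra bits to adapt to an unknown Gaussian variance. These results concern rates of convergence. To our knowledge, the cost of efficiency under heterogeneous designs has not been determined.

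We propose a coded version of DLSA, which has three steps.
\begin{itemize}
\item[(1)] Each worker describes the Gram matrix of its design up to a constant factor. In the resulting coordinates, it sends a very short description of a local quadratic approximation to its loss.
\item[(2)] With small probability, it also sends information about the error of this approximation. The master thereby obtains an exactly unbiased estimate of the global score function.
\item[(3)] The master solves the estimated score equation.
\end{itemize}

We make two contributions. First, Theorem \ref{thm1} gives the conclusion of the DLSA theorem for arbitrary local designs, with only the pooled information required to be nonsingular. It allows every $K\le N$, arbitrary local sample sizes, and nonsmooth losses such as the quantile loss, a case left open by \citet{zhu}. Second, Theorem \ref{thm2} shows that the cost of the method is optimal to first order, and it gives the best efficiency on every smaller budget of the same order. For unrestricted designs, the cost of full efficiency is
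\[
\Big(\frac12\Big\lfloor \frac{p^2}{4}\Big\rfloor+o(1)\Big)\log_2 n\quad\text{bits per worker, as } K,n\to\infty .
\]

Several of our tools are known. We use modulo quantization with side information \citep{mayekar}, the separation of localization from refinement \citep{cai24}, and the size reduction step of lattice basis reduction. Unbiasedness comes from randomized telescoping sums \citep{rhee}, applied to compression by \citet{zukerman}, and from Horvitz--Thompson sampling with control variates, as in \citet{quiroz}. The master uses Le Cam's discretized one-step estimator. The lower bound follows \citet{barnes} in studying the Fisher information of a message. Its new ingredient is a shift of the parameter which shows, through the identity of \citet{guo}, that an informative message must describe the design at every scale.

The article is organized as follows. Section 2 presents the method and its efficiency. Section 3 gives the exact trade-off between communication and efficiency. Section 4 discusses limitations. The proofs are in the Appendix.

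\section{Statistical modelling on heterogeneous systems}

\subsection{Model and Notations}

The records $(X_i,Y_i)$, $1\le i\le N$, are divided into sets $\mS_1,\dots,\mS_K$ of sizes $n_k\ge1$. The $X_i$ are nonrandom $p\times d$ matrices, and the $Y_i\in\mR^{d'}$ are independent. The loss of record $i$ is $\rho(Y_i,X_i^\top\theta)$, where $\theta\in\Theta\subset\mR^p$. The case $d=1$ is ordinary regression, conditional on the covariates. A general loss $\mathcal L(\theta;Z_i)$ is obtained by taking $X_i=I_p$ and $Y_i=Z_i$. We fix $p,d,d',\rho$ and $\Theta$. Everything else, including the true value $\theta_0$, may vary with $N$.

We assume that $\rho(y,\cdot)$ is continuous and that, for some function $\psi$,
\[
\rho(y,t')-\rho(y,t)=\int_0^1\psi\{y,t+s(t'-t)\}^\top(t'-t)\,ds .
\]
This holds for continuously differentiable losses and for convex losses. Write
\[
g_i(\theta)=X_i\psi(Y_i,X_i^\top\theta),\qquad G_k=\sum_{i\in\mS_k}g_i,\qquad G=\sum_kG_k .
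\]
Let $\wh\theta$ and $\wh\theta_k$ be any minimizers over $\Theta$ of the global and local losses. Minimizers and suprema are taken to be measurable. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $e_l$ for the coordinate vectors, and $\log$ for $\log_2$. The design is normalized by $\|X_i\|\le1$.

Heterogeneity is measured by
\begin{equation}
S_k=I_p+\sum_{i\in\mS_k}X_iX_i^\top,\qquad
\kappa_k=\frac{1+n_k}{\lambda_{\min}(S_k)},\qquad
\kappa=\Big(\prod_{k=1}^K\kappa_k\Big)^{1/K}.
\end{equation}
The index $\kappa$ is bounded when all local designs are well conditioned. For every design, singular or not, the arithmetic--geometric mean inequality gives $1\le\kappa\le n+1$. Put $c_p=\frac12\lfloor p^2/4\rfloor$.

In a \emph{one-round protocol}, all parties know $\rho$, $\Theta$ and the $n_k$, and they may share a random seed that is independent of the data. Each worker computes one binary word from its own records, the seed and private randomness. Given the seed, its possible words form a prefix-free code. The master sees only the words and the seed; in particular, it does not know the designs. The \emph{cost} of the protocol is the expected total length divided by $K$.

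\subsection{Coded Least Squares Approximation}\label{sec:method}

The method has one integer tuning parameter $J\ge16$, which may tend to infinity arbitrarily slowly. An integer $x$ is written in a prefix-free code of length $O(\log(2+|x|))$. \emph{Random rounding} means unbiased rounding to one of the two neighbouring grid values. All random choices below are independent given the data.

We also use \emph{random precision with base $j_0$}. Suppose that a quantity $f$ has approximations $f_j$, and that the description at level $j$ determines all coarser ones. The worker draws $\nu\ge j_0$ with $P(\nu\ge j)=2^{-(j-j_0)/2}$ and sends $\nu$ and the description at level $\nu$. The master forms
\begin{equation}\label{tele}
\wh f=f_{j_0}+\sum_{j=j_0+1}^{\nu}2^{(j-j_0)/2}(f_j-f_{j-1}).
\end{equation}
For a record, level $j$ consists of $(X_i,Y_i)$ rounded down entrywise to multiples of $2^{-j}$, and $f_j$ is $g_i(\theta)$ computed from the rounded record. This defines $\wh g_i(\theta)$ for every $\theta$.

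The messages will give the master a score estimate $\wh G$ and a pilot estimator $\theta^{(0)}$, with a nonrandom search radius $\delta_0$.

If $n\le\sqrt J$, every record is sent with base $\lceil\sqrt J\rceil$. We set $\wh G=\sum_i\wh g_i$ and $\delta_0=(\log N)^{-1/4}$. For a fixed $\theta_*\in\Theta$, the pilot minimizes $\int_0^1\wh G\{\theta_*+s(\theta-\theta_*)\}^\top(\theta-\theta_*)\,ds$ over a minimal $(1/\log N)$-net of $\Theta$.

The main case is $n>\sqrt J$. A worker with more than $\bar n=\lceil n\log^2n\rceil$ records divides them into $\lceil n_k/\bar n\rceil$ blocks of size at most $\bar n$, and each block acts as a worker. The symbols $n$ and $K$ keep their original values. For worker $k$, dropping the index where possible, define
\[
w=n+n_k,\qquad T=\lceil w^{1/(10p+10)}\rceil,\qquad J_k=J+\lceil2\log(w/n)\rceil .
\]
Lemma \ref{lem:shape} in Appendix A.1 supplies a matrix $R$ such that $R^\top R$ is within constant factors of $S_k$, and $R$ can be written in about $c_p\log\kappa_k$ bits. The worker uses the coordinates $u=R\theta$. Let $h_i(u)=g_i(R^{-1}u)$ and $F=\sum_{i\in\mS_k}h_i$, and let $z\in\mZ^p$ be nearest to $R\wh\theta_k$. The local quadratic approximation of the loss is represented by the linear approximation of the score,
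\[
\Lambda(u)=a+b(u-z),\qquad a=F(z),\qquad be_l=F(z+e_l)-F(z).
\]
Finally, let $\mU=\{u:\mathrm{dist}(u,R\Theta)\le p+1\}$ and $\mB=\{u\in\mU:|u-z|_\infty\le T\}$, and let $\omega_i$ be the diameter of $h_i(\mB)$. The message has four parts, separated by flag bits.

\begin{itemize}
\item[(M1)] The worker always sends $R$, and the entries of $a$ and $b$ randomly rounded to multiples of $\sqrt w\,2^{-J_k}$, giving $\wh a$ and $\wh b$. It sends $z$ at random precision with base $J_k$, where level $j$ is $z\bmod 2^j$.
\item[(M2)] With probability $T^{-4p-1}$, it sends $z$ and the values of $F$ on $\mB\cap T^{-3}\mZ^p$, randomly rounded to integers. These give unbiased versions $\wh F$ of the table and $\wh\Lambda$ of $\Lambda$.
\item[(M3)] Let $\pi_i$ be $\min\{1,\,T^{-2}w^{-1/2}\omega_i+w^{-2}\}$ rounded up to a power of two. With probability $\pi_i$, the worker sends $z$, $\pi_i$, and record $i$ with base $\lceil(2p+6)\log w\rceil$. This gives $\wh h_i(u)=\wh g_i(R^{-1}u)$.
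\item[(M4)] With probability $\gamma_k=\min(1,Jw/N)$, it sends $z$.
\end{itemize}

To evaluate the score at $\theta\in\Theta$, the master puts $u=R\theta$ and takes $v\in T^{-3}\mZ^p$ nearest to $u$. Let $v^*=v$ if $v\in\mB$, and $v^*=z$ otherwise. Let $z^{(j)}$ be the point of $z+2^j\mZ^p$ nearest to $v$, and form $\wh z$ from these points by (\ref{tele}). The master computes
\begin{equation}\label{Ghat}
\wh G_k(\theta)=\wh a+\wh b(v-\wh z)+\chi\,T^{4p+1}\{\wh F(v^*)-\wh\Lambda(v)\}
+\sum_{i\in\mS_k}\frac{\chi_i}{\pi_i}\{\wh h_i(u)-\wh h_i(v^*)\},
\end{equation}
where $\chi$ and $\chi_i$ indicate that the table and record $i$ were sent. Each term uses only transmitted quantities. We set $\wh G=\sum_k\wh G_k$ and $\delta_0=\min(J,\log n)/\sqrt n$. With $\chi_k'$ indicating (M4), the pilot is the weighted least squares estimator
\begin{equation}\label{pilot}
\theta^{(0)}=\arg\min_{\theta\in\Theta}\sum_k\frac{\chi_k'}{\gamma_k}|R_k\theta-z_k|^2 .
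\end{equation}

In both cases the master finishes as follows. Put $\delta_j=2^{-j}\delta_0$ and $s_j=\sqrt N\delta_j$. While $s_j>1$, let $\theta^{(j+1)}$ minimize $|\wh G|$ over the points of $\Theta\cap\delta_js_j^{-1/p}\mZ^p$ within distance $2\delta_j$ of $\theta^{(j)}$. If there is no such point, the iterate stays put. Round the last iterate to the nearest $\bar\theta\in N^{-1/2}\mZ^p$ and set
\begin{equation}\label{final}
\wt He_l=N^{-1/2}\{\wh G(\bar\theta+N^{-1/2}e_l)-\wh G(\bar\theta)\},\qquad
\wt\theta=\bar\theta-N^{-1}\wt H^{-1}\wh G(\bar\theta).
\end{equation}
If (\ref{final}) is undefined, the master returns the pilot.

\subsection{Global Efficiency}

Write $t_i=X_i^\top\theta_0$. The following conditions are to hold uniformly in $i$ and $N$, with positive constants. They are required for $t$ and $\eta>0$ in any bounded sets, on which the constants may depend.

\begin{itemize}
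\item[(C1)] {\sc (Parameter Space)} $\Theta$ is compact and convex, and it contains the ball of radius $c$ around $\theta_0$.
\item[(C2)] {\sc (Identifiable Predictors)} For $\theta\in\Theta$, $E\{\rho(Y_i,X_i^\top\theta)-\rho(Y_i,t_i)\}\ge c|X_i^\top\theta-t_i|^2$.
\item[(C3)] {\sc (Smooth Mean Score)} There are symmetric matrices $D_i$ with $\|D_i\|\le C$ and $|E\psi(Y_i,t)-D_i(t-t_i)|\le C|t-t_i|^2$.
\item[(C4)] {\sc (Moments and Oscillation)} $E|Y_i|^c\le C$, and $E|\psi(Y_i,t)|^m\le C_m$ for every $m$. Moreover, $E\{O_i(t,\eta)+O_i(t,\eta)^2\}\le C\eta$, where
\[
O_i(t,\eta)=\sup\{|\psi(y',t')-\psi(Y_i,t)|:\ |y'-Y_i|\le\eta,\ |t'-t|\le\eta\}.
\]
\item[(C5)] {\sc (Pooled Information)} The matrices $H=N^{-1}\sum_iX_iD_iX_i^\top$ and $V=N^{-1}\sum_i\mathrm{cov}\{g_i(\theta_0)\}$ satisfy $H\succeq cI_p$ and $V\succeq cI_p$. Let $\Sigma=H^{-1}VH^{-1}$.
\end{itemize}

None of these conditions refers to the allocation of records to workers. Condition (C2) concerns only the predictor $X_i^\top\theta$, so no worker needs to identify $\theta$. The oscillation bound in (C4) is of the type used by \citet{huber} and permits jumps in $\psi$. Conditions (C2)--(C4) hold for logistic and Poisson regression, and for linear regression with centred errors having bounded moments of each order. In these cases $\psi(y,t)=\mu(t)-y$ with $\mu$ smooth and $\mu'>0$. They also hold for quantile regression if $E|Y_i|^c\le C$ and the response densities are uniformly bounded, uniformly Lipschitz, and bounded below at $t_i$. There $\psi(y,t)=1(y<t)-\tau$ and $O_i(t,\eta)\le1(|Y_i-t|\le2\eta)$.

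From now on, $c$ and $C$ denote constants that depend only on the fixed quantities and on the constants above. We first describe what the master learns.

\begin{proposition}\label{prop1}
Under (C1)--(C4), the cost of the protocol is at most
\begin{equation}\label{cost}
c_p\log\kappa+C\log(2+\log\kappa)+CJ+C\min(1,J/K)\log N,
\end{equation}
and $E\{\wh G(\theta)\mid\text{data}\}=G(\theta)$ for each $\theta\in\Theta$. If also (C5) holds and $J\to\infty$, then
\begin{equation}\label{acc}
\sup_{|\theta-\theta_0|\le3\delta_0}E|\wh G(\theta)-G(\theta)|^2=o(N),\qquad
P(|\theta^{(0)}-\theta_0|\le\delta_0)\to1 .
\end{equation}
\end{proposition}

Appendix A.2 contains the proof. The expansion of DLSA has a bias term of order $K/\sqrt N$. Here the coding errors are centred and independent across workers, so no such term appears. This leads to our first main result.

\begin{theorem}\label{thm1}
{\sc (Global Efficiency under Arbitrary Heterogeneity)} Assume (C1)--(C5), and let $N\to\infty$ and $J\to\infty$. For any $K\le N$ and any sets $\mS_1,\dots,\mS_K$, the estimator (\ref{final}) has cost at most (\ref{cost}) and satisfies
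\[
\sqrt N(\wt\theta-\wh\theta)\to_p0,\qquad
\sqrt N\,\Sigma^{-1/2}(\wt\theta-\theta_0)\to_dN(0,I_p),\qquad
\wt H-H\to_p0 .
\]
\end{theorem}

The theorem is proved in Appendix A.3. If $K,n\to\infty$ and $J$ grows slowly enough, the cost is at most $\{c_p+o(1)\}\log n$ for every design. If $\kappa$ is bounded and $K\ge\log N$, any diverging number of bits per worker is enough. The master also obtains the quadratic form $(\theta-\wt\theta)^\top\wt H(\theta-\wt\theta)$, which is the input to the shrinkage step of \citet{wang} and \citet{zhu}.

\begin{remark}
Our assumptions and those of \citet{zhu} are not formally nested. We drop their restrictions on $K$, on the $n_k$, on local identifiability and on differentiability of the loss. In exchange, (C4) asks for all moments of the score and for mild continuity in the data, which is used when records are rounded. Random unbounded covariates can be placed in $Y_i$, provided that (C2)--(C4) then hold.
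\end{remark}

\section{The exact cost of communication}

\subsection{An Information Inequality}

The constant $c_p$ has a geometric meaning. Suppose that a worker's design is strong on an $r$-dimensional subspace and weaker by a factor $\kappa$ in the other $q=p-r$ directions. The subspace has $rq$ degrees of freedom, and our code describes each of them to accuracy $\kappa^{-1/2}$. The worst case is $rq=\lfloor p^2/4\rfloor$. The subspace is only a nuisance parameter, so one might hope to avoid describing it. We show that this is impossible.

Consider the following Gaussian experiment for one worker. Let $\theta=(\theta_1,\theta_2)\in\mR^r\times\mR^q$ have a compactly supported, continuously differentiable density $\Pi$. Let $A$ be uniform on $[-1,1]^{r\times q}$, let $\xi\sim N(0,I_r)$ and $\zeta\sim N(0,I_q)$, and let all four be independent. For $0<\sigma\le1$ and $L\ge c/\sigma$, the worker observes $A$ and
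\begin{equation}\label{gauss}
U=LQ_A\theta+\begin{pmatrix}\xi\\ \zeta\end{pmatrix},\qquad
Q_A=\begin{pmatrix}I_r&A\\0&\sigma I_q\end{pmatrix}.
\end{equation}
Let $M$ denote its message together with the shared seed, and put $\mI=E|E(\xi\mid M,\theta)|^2$. The score for $\theta_1$ is $L\xi$. Hence $\mI/r$ is the average fraction of the Fisher information about $\theta_1$ that the message retains.

\begin{proposition}\label{prop2}
If the message has expected length $\ell$, then $\mI\le r(1-2^{-2\ell/r})$. Moreover, for all sufficiently small $\sigma$,
\begin{equation}\label{key}
q\,\mI\,\{\log(1/\sigma)-2\log\log(1/\sigma)\}\le\ell+C,
\end{equation}
where $C$ depends only on $p$, $c$ and $\Pi$.
\end{proposition}

The proof is in Appendix B.1. By (\ref{key}), each unit of retained information costs about $q\log(1/\sigma)$ bits, however the message is formed.

\subsection{The Trade-off between Bits and Efficiency}

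Let $p\ge2$, $n_k=n$ for all $k$, and $K\to\infty$. Fix a sequence $\bar\kappa$ with $\kappa_0\le\bar\kappa\le n+1$, where $\kappa_0\ge2$ is a constant that depends only on $p$. Define
\[
B^*=c_p\log\bar\kappa .
\]
For a given regression model, call a sequence of designs and true values \emph{admissible} if, for all large $N$, it satisfies $\kappa\le\bar\kappa$ and (C1)--(C5) with some fixed constants. The choice $\bar\kappa=n+1$ leaves the heterogeneity unrestricted.

We say that efficiency $\beta>0$ is \emph{attainable on the budget} $B=B_N$ if there is a sequence of one-round protocols with the following property. Along every admissible sequence, the cost is at most $B$ for all large $N$, and the output $\check\theta$ satisfies
\[
\sqrt N\,\Sigma^{-1/2}(\check\theta-\theta_0)\to_dN(0,\beta^{-1}I_p).
\]
Global efficiency is the case $\beta=1$.

\begin{theorem}\label{thm2}
In this setting, the following statements hold.\\
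a. {\sc (Attainability)} Suppose that $B\to\infty$ and $KB/\log N\to\infty$. In any model, every $\beta>0$ such that
\begin{equation}\label{trade}
\beta\le\min\{1,\ \liminf B/B^*\}
\end{equation}
is attainable.\\
b. {\sc (Optimality)} Suppose that $n\to\infty$ and that $0$ is interior to $\Theta$. Let the model be linear regression with $N(0,1)$ errors, logistic regression or Poisson regression, with the negative log-likelihood as loss. If $B\to\infty$, then every attainable $\beta$ satisfies (\ref{trade}). If $B\not\to\infty$, then every attainable $\beta$ is smaller than one.
\end{theorem}

The two parts are proved in Appendices B.2 and B.3. In the setting of part b, and provided that $KB/\log N\to\infty$, one-round global efficiency is therefore possible if and only if $B\to\infty$ and $\liminf B/B^*\ge1$. For example, with $p=8$ and unrestricted designs, the threshold is $8\log_2n$ bits per worker. With half of that budget, the smallest attainable multiple of the global covariance is exactly two.

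\section{Concluding remarks}

We have shown that one round of communication gives global efficiency whenever the pooled problem satisfies (C1)--(C5), however the design points are allocated. Heterogeneity affects only the length of the messages. Its price is $\frac12\lfloor p^2/4\rfloor\log_2\kappa$ bits per worker, and efficiency falls linearly when the budget is smaller.

Several questions remain. First, the results are asymptotic with fixed $p$. We have not optimized the lower-order terms or the computation, and we report no numerical study. Second, the cost is an expected average. A few workers send longer messages, including rounded records, so hard limits on each message and privacy constraints need further work. Third, the lower bound is proved for three likelihood models, whereas for quantile regression we prove only attainability. Lastly, Cox's partial likelihood is not a sum of independent terms and is not covered.

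\appendix
\section*{Appendix A}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{Appendix A.1: Three Lemmas}

\begin{lemma}\label{lem:shape}
From $S_k$ one can construct a matrix $R$ with $cS_k\preceq R^\top R\preceq CS_k$ and a prefix-free description of $R$ of length at most $c_p\log\kappa_k+C\log(2+\log\kappa_k)$.
\end{lemma}

\begin{proof}
Apply the Cholesky factorization, always pivoting on the largest remaining diagonal entry. After a permutation of the coordinates, $S_k=R_0^\top R_0$, where $R_0$ is upper triangular. Its diagonal is positive and nonincreasing, and each diagonal entry is the largest in absolute value in its row. The squared diagonal entries lie between $\lambda_{\min}(S_k)$ and $1+n_k$.

Multiply each row by a factor in $(1/2,1]$ so that the diagonal entries become $d_i=\sqrt{1+n_k}\,2^{-m_i}$, with integers $0\le m_1\le\dots\le m_p\le\frac12\log\kappa_k+1$. Call the result $R_1$. For each row $i$, and successively for $j=i+1,\dots,p$, add a multiple $E_{ij}\in[-1/2,1/2]$ of row $j$ of $R_1$ so that entry $(i,j)$ becomes a multiple of $d_j$. Later additions do not change this entry. We obtain $R=(I_p+E)R_1$, where $E$ is strictly upper triangular. Both $I_p+E$ and its inverse have norms bounded in terms of $p$, which gives the two matrix inequalities.

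For $i<j$, the integer $R_{ij}/d_j$ has absolute value at most $p2^{m_j-m_i}$. Given the $m_i$, these integers take at most
\[
\sum_{i<j}(m_j-m_i)+C=\sum_{l=1}^{p-1}l(p-l)(m_{l+1}-m_l)+C\le c_p\log\kappa_k+C
\]
bits. The permutation and the $m_i$ take at most $C\log(2+\log\kappa_k)$ bits.
\end{proof}

\begin{lemma}\label{lem:tele}
Suppose that $f$ and the $f_j$ are functions of the data with $E|f_j-f|^2\le\alpha2^{-j}$ for $j\ge j_0$. Then (\ref{tele}) satisfies $E(\wh f\mid\text{data})=f$, $E|\wh f-f|^2\le C\alpha2^{-j_0}$ and $E\nu\le j_0+C$. In particular, under (C4) and for $\theta$ in a bounded set, $\wh g_i(\theta)$ is conditionally unbiased and $E|\wh g_i(\theta)-g_i(\theta)|^2\le C2^{-j_0}$.
\end{lemma}

\begin{proof}
The term $1(\nu\ge j)2^{(j-j_0)/2}(f_j-f_{j-1})$ has conditional mean $f_j-f_{j-1}$. Its $L^2$ norm is at most $C\alpha^{1/2}2^{-j_0/2}2^{-(j-j_0)/4}$. The series therefore converges in $L^2$, and summing gives the first two claims. The third is immediate. For a record, the mean squared error at level $j$ is at most
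\[
CE\,O_i(X_i^\top\theta,C2^{-j})^2+C4^{-j}E|\psi(Y_i,X_i^\top\theta)|^2\le C2^{-j}.\qedhere
\]
\end{proof}

We will use the following chaining bound \citep[Corollary 2.2.5]{vw}. Let $W$ be a continuous process on a subset of a ball of radius $x$ for some norm $|\cdot|_*$ on $\mR^p$, and let $m>p$. If $\|W(\theta)-W(\theta')\|_{L^m}\le\epsilon|\theta-\theta'|_*$ for all $\theta,\theta'$, then
\begin{equation}\label{chain}
\Big\|\sup_{\theta,\theta'}|W(\theta)-W(\theta')|\Big\|_{L^m}\le C_{m,p}\,\epsilon x .
\end{equation}

\begin{lemma}\label{lem:local}
Under (C1), (C2) and (C4), for any set $\mS_k$ and every $m$, we have $E|S_k^{1/2}(\wh\theta_k-\theta_0)|^m\le C_m$.
\end{lemma}

\begin{proof}
Let $|\theta|_*=|S_k^{1/2}\theta|$. Let $W(\theta)$ be $\sum_{i\in\mS_k}\{\rho(Y_i,X_i^\top\theta)-\rho(Y_i,t_i)\}$ minus its mean. By (C4), the increment of the $i$th summand has $L^m$ norm at most $C_m|X_i^\top(\theta-\theta')|$. The Marcinkiewicz--Zygmund inequality gives $\|W(\theta)-W(\theta')\|_{L^m}\le C_m|\theta-\theta'|_*$.

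By (C2) and the boundedness of $\Theta$, the subtracted mean is at least $c|\theta-\theta_0|_*^2-C$. Hence $2^l<|\wh\theta_k-\theta_0|_*\le2^{l+1}$ implies that $\sup|W|\ge c4^l-C$ on the ball of radius $2^{l+1}$ around $\theta_0$. By (\ref{chain}) and Markov's inequality, this has probability at most $C_m2^{-lm}$ for every $m>p$. The claim follows.
\end{proof}

\subsection*{Appendix A.2: Proof of Proposition \ref{prop1}}

Note that (C3) and (C5) imply $\sum_iX_iX_i^\top\succeq cNI_p$. By passing to subsequences, we may treat the two cases of Section \ref{sec:method} separately.

Suppose first that $n\le\sqrt J$. The expected total length is at most $CN\sqrt J\le CKJ$. By Lemma \ref{lem:tele}, $\wh G$ is conditionally unbiased and $E|\wh G(\theta)-G(\theta)|^2\le CN2^{-\sqrt J}$ on $\Theta$. The criterion that defines the pilot therefore has variance at most $CN$ at each of the $O(\log^pN)$ points of the net. Its mean is $CN$-Lipschitz and, by (C2), exceeds its value at $\theta_0$ by at least $cN|\theta-\theta_0|^2$. Thus $|\theta^{(0)}-\theta_0|^2=O_p(1/\log N)$, which proves (\ref{acc}).

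Now suppose that $n>\sqrt J$. Splitting creates at most $2K/\log^2n$ blocks. After splitting there are at most $CK$ workers, with $n\le w_k\le2n\log^2n$ and $\sum_kw_k\le CN$. We also have $T\ge2$ and $T^{5p+5}\le C\sqrt w$.

\medskip\noindent{\sc Step 1. Bounds for one worker.}
The set $R^{-1}\mU$ lies in a fixed bounded set, since $\|R^{-1}\|\le C$. Conditions (C3) and (C4) therefore apply throughout $\mU$. Put $\lambda_i=\|X_i^\top R^{-1}\|$. Lemma \ref{lem:shape} gives
\begin{equation}\label{lev}
\sum_i\lambda_i^2\le C,\qquad\sum_i\lambda_i\le C\sqrt w,\qquad\|R\|\le C\sqrt w .
\end{equation}
Let $u_0=R\theta_0$ and $\mE=\{|z-u_0|\le T/2\}$. By Lemma \ref{lem:local}, $|z-u_0|$ has bounded moments of every order. Hence $P(\mE^c)\le C_mw^{-m}$ for every $m$.

Fix $\theta\in\Theta$ and $u=R\theta$. The nonrandom set $\mU'=(\mU\cap T^{-3}\mZ^p)\cup\{u\}$ has at most $Cw^p$ points. Thus $\Xi=1+\sum_i\sum_{x\in\mU'}|h_i(x)|$ satisfies $\|\Xi\|_{L^4}\le Cw^{p+1}$. By the Cauchy--Schwarz inequality,
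\begin{equation}\label{bad}
E(w^m\Xi^2;\mE^c)\le C_m\quad\text{for every }m .
\end{equation}

Let $D=\sum_iX_iD_iX_i^\top R^{-1}$, so that $|D|\le C\sqrt w$. For $x\in\mU$, define
\[
\Delta(x)=F(x)-F(u_0)-D(x-u_0).
\]
By (C3) and (\ref{lev}), $|E\Delta(x)|\le C|x-u_0|^2$. By independence, (C4) and (\ref{lev}), the total variance of $\Delta(x)$ is at most $C\sqrt w|x-u_0|$. Let $\Delta^*$ be the maximum of $|\Delta(x)|$ over $x\in\mU\cap\mZ^p$ with $|x-u_0|\le T$. Bounding the maximum of the squares by their sum, we obtain
\begin{equation}\label{rem}
E|\Delta(x)|^2\le CT\sqrt w\quad(|x-u_0|\le T),\qquad E\Delta^{*2}\le CT^{p+1}\sqrt w .
\end{equation}
On $\mE$, the points $z$ and $z+e_l$ take part in this maximum. Therefore, on $\mE$,
\begin{equation}\label{ab}
|a|\le|F(u_0)|+C\sqrt w|z-u_0|+\Delta^*,\qquad|b|\le C\sqrt w+C\Delta^* .
\end{equation}
Since $E|F(u_0)|^2\le Cw$, it follows from (\ref{bad})--(\ref{ab}) that $E(|a|+|b|)\le C\sqrt w$.

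\medskip\noindent{\sc Step 2. The cost.}
By Lemma \ref{lem:shape} and Jensen's inequality, the matrices $R$ of the unsplit workers take at most $K\{c_p\log\kappa+C\log(2+\log\kappa)\}$ bits. Each block needs at most $C\log n$ bits for its matrix, which adds $O(K)$ in total. By Step 1 and Jensen's inequality, the rest of (M1) has expected length at most $CJ_k$. Moreover, $\sum_kJ_k\le CKJ+C\sum_kw_k/n\le CKJ$.

The vector $z$ takes at most $C\log w$ bits. The table in (M2) has at most $CT^{4p}$ entries, each of length at most $C\log(2+\Xi)$. The expected length of (M2) is thus at most $CT^{-1}\log w\le C$.

On $\mE$, the set $\mB$ lies within distance $CT$ of $u_0$. Hence $\omega_i\le2O_i\{t_i,C\min(1,T\lambda_i)\}$ there, and (C4) and (\ref{lev}) give $E(\sum_i\omega_i;\mE)\le CT\sqrt w$. Consequently,
\[
E\sum_i\pi_i\le C/T+2/w+wP(\mE^c)\le C/T .
\]
Given the data, an item in (M3) has expected length at most $C\log w+C\log(2+|Y_i|)$. This is at most $C\log w+C|Y_i|^c/w$, as one sees by considering whether $|Y_i|^{c/2}\le w$. So (M3) has expected length at most $CT^{-1}\log w+C\le C$.

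Finally, the parts (M4) have expected total length at most $C\sum_k\gamma_k\log N\le C\min(J,K)\log N$. This proves (\ref{cost}).

\medskip\noindent{\sc Step 3. Unbiasedness.}
We have $z^{(j)}=z$ if $|v-z|<2^{j-1}$, and always $|z^{(j)}-z|\le2|v-z|$. Thus $|z^{(j)}-z|^2\le8|v-z|^32^{-j}$. Lemma \ref{lem:tele}, applied conditionally on the data, gives
\begin{equation}\label{mod}
E(\wh z\mid\text{data})=z,\qquad E(|\wh z-z|^2\mid\text{data})\le C2^{-J_k}|v-z|^3 .
\end{equation}
Since $\wh b$ and $\wh z$ are conditionally independent, the conditional mean of (\ref{Ghat}) is
\[
\Lambda(v)+\{F(v^*)-\Lambda(v)\}+\{F(u)-F(v^*)\}=G_k(\theta).
\]

\medskip\noindent{\sc Step 4. The variance.}
Let $J\to\infty$, so that $n\to\infty$, and let $|\theta-\theta_0|\le3\delta_0$. Then
\begin{equation}\label{near}
|u-u_0|\le C\min(J,\log n)\sqrt{w/n}\le C\log^2n=o(T).
\end{equation}
For large $n$, on $\mE$ we therefore have $u,v\in\mB$ and $v^*=v$.

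Replacing $\wh h_i$ by $h_i$ changes (\ref{Ghat}) by at most $2w^2\sum_i\sum_{x\in\mU'}|\wh h_i(x)-h_i(x)|$. By Lemma \ref{lem:tele} and the base chosen in (M3), this has $L^2$ norm at most $Cw^{p+3}w^{-(p+3)}=C$. After the replacement, the conditional variance is always at most $w^C\Xi^2$. By (\ref{bad}), the event $\mE^c$ contributes $O(1)$. It remains to bound the three conditional variances on $\mE$.

For the linear part, the error is $(\wh a-a)+(\wh b-b)(v-\wh z)+b(z-\wh z)$. By (\ref{mod}), its conditional second moment is at most $C2^{-J_k}(w+|b|^2)(1+|v-z|)^3$. By (\ref{rem}), (\ref{ab}), (\ref{near}) and the definition of $J_k$, the expectation on $\mE$ is at most
\[
C2^{-J_k}\{w(1+|u-u_0|)^3+T^{p+4}\sqrt w\}\le CwJ^32^{-J}.
\]

For the table, the affine part of $F$ cancels:
\[
F(v)-\Lambda(v)=\Delta(v)-\Delta(z)-\sum_l\{\Delta(z+e_l)-\Delta(z)\}(v-z)_l .
\]
Hence $|\wh F(v)-\wh\Lambda(v)|\le|\Delta(v)|+CT(\Delta^*+1)$ on $\mE$. By (\ref{rem}), the contribution is at most $CT^{4p+1}T^{p+3}\sqrt w\le Cw/T$.

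For the records, we have $|h_i(u)-h_i(v)|\le\omega_i$ on $\mE$, and either $\pi_i=1$ or $\pi_i\ge T^{-2}w^{-1/2}\omega_i$. The conditional variance is thus
\[
\sum_i(\pi_i^{-1}-1)|h_i(u)-h_i(v)|^2\le T^2\sqrt w\sum_i|h_i(u)-h_i(v)| .
\]
The points $u$ and $v$ are nonrandom, and $|u-v|\le CT^{-3}$. By (C4) and (\ref{lev}), the expectation is at most $Cw/T$.

The errors of different workers are independent and centred. Summing the bounds gives
\[
E|\wh G(\theta)-G(\theta)|^2\le CN\{J^32^{-J}+n^{-1/(10p+10)}\}=o(N).
\]

\medskip\noindent{\sc Step 5. The pilot.}
The matrix $\Omega=\sum_k(\chi_k'/\gamma_k)R_k^\top R_k$ has mean at least $cNI_p$. Also,
\[
E|\Omega-E\Omega|^2\le C\sum_{k:\gamma_k<1}w_k^2/\gamma_k\le CN^2/J .
\]
So $\Omega\succeq cNI_p/2$ with probability tending to one. Let $\Phi$ be the criterion in (\ref{pilot}). By Lemma \ref{lem:local}, $E\Phi(\theta_0)\le CK$. Since $\Phi(\theta^{(0)})\le\Phi(\theta_0)$, the triangle inequality gives $(\theta^{(0)}-\theta_0)^\top\Omega(\theta^{(0)}-\theta_0)\le4\Phi(\theta_0)$. Thus $|\theta^{(0)}-\theta_0|=O_p(n^{-1/2})=o_p(\delta_0)$. \qed

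\subsection*{Appendix A.3: Proof of Theorem \ref{thm1}}

In both cases of the protocol, $\delta_0\to0$ and $s_0\to\infty$. By (C3) and (C4), for $\theta\in\Theta$,
\begin{equation}\label{glob}
|EG(\theta)-NH(\theta-\theta_0)|\le CN|\theta-\theta_0|^2,\qquad
\mathrm{tr}\,\mathrm{cov}\{G(\theta)-G(\theta_0)\}\le CN|\theta-\theta_0| .
\end{equation}

\noindent{\sc Step 1. $\bar\theta$ is $\sqrt N$-consistent.}
Let $c$ be the constant in (C5). By (\ref{acc}), $\wh G(\theta)$ has total variance at most $CN$ within distance $3\delta_0$ of $\theta_0$. The lattice used at stage $j$ has at most $Cs_j$ points within distance $3\delta_j$ of $\theta_0$. By (\ref{glob}) and Chebyshev's inequality, for large $N$ the bound
\begin{equation}\label{stage}
|N^{-1}\wh G(\theta)-H(\theta-\theta_0)|\le c\delta_j/8
\end{equation}
holds at all these points, except with probability at most $Cs_j/s_j^2=C/s_j$. Fix a large constant $s^*$. With probability at least $1-C/s^*-o(1)$, the pilot is within $\delta_0$ of $\theta_0$ and (\ref{stage}) holds at every stage with $s_j\ge s^*$.

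On this event, suppose that $|\theta^{(j)}-\theta_0|\le\delta_j$ and $s_j\ge s^*$. The lattice point nearest to $\theta_0$ is a candidate. At that point, $|\wh G|/N\le C\delta_js_j^{-1/p}+c\delta_j/8\le c\delta_j/4$. Every candidate is within $3\delta_j$ of $\theta_0$, so (\ref{stage}) gives $|\theta^{(j+1)}-\theta_0|\le3\delta_j/8<\delta_{j+1}$.

By induction, the error is at most $s^*/\sqrt N$ at the first stage with $s_j<s^*$. All later moves add up to at most $4s^*/\sqrt N$. Since $s^*$ is arbitrary, $\bar\theta-\theta_0=O_p(N^{-1/2})$.

\medskip\noindent{\sc Step 2. Expansion of $\wt\theta$.}
For fixed $x$, the lattice $N^{-1/2}\mZ^p$ has boundedly many points within distance $x/\sqrt N$ of $\theta_0$. By (\ref{acc}) and (\ref{glob}), at all of them
\[
\wh G(\theta)=G(\theta_0)+NH(\theta-\theta_0)+o_p(\sqrt N).
\]
By Step 1, this expansion also holds at $\bar\theta$ and at $\bar\theta+N^{-1/2}e_l$. Substituting it in (\ref{final}) gives $\wt H=H+o_p(1)$ and
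\begin{equation}\label{lin}
\sqrt N(\wt\theta-\theta_0)=-H^{-1}G(\theta_0)/\sqrt N+o_p(1).
\end{equation}
Asymptotic normality follows from (C4), (C5) and Lyapunov's theorem.

\medskip\noindent{\sc Step 3. Expansion of $\wh\theta$.}
Lemma \ref{lem:local}, applied to the whole sample, gives $\wh\theta-\theta_0=O_p(N^{-1/2})$. For $h$ in a fixed ball, consider
\[
Z(h)=\sum_i\{\rho(Y_i,t_i+X_i^\top h/\sqrt N)-\rho(Y_i,t_i)\}-h^\top G(\theta_0)/\sqrt N .
\]
Its increments are line integrals of $N^{-1/2}\{G(\theta_0+h/\sqrt N)-G(\theta_0)\}$. By (\ref{glob}), $EZ(h)=h^\top Hh/2+o(1)$ uniformly in $h$.

The centred integrand tends to zero in $L^2$ by (\ref{glob}), and it is bounded in every $L^m$ by (C4) and the Marcinkiewicz--Zygmund inequality. It therefore tends to zero in $L^{p+1}$, uniformly in $h$. By (\ref{chain}), $\sup_h|Z(h)-EZ(h)|\to_p0$. The global loss difference is thus $h^\top G(\theta_0)/\sqrt N+h^\top Hh/2+o_p(1)$, uniformly on balls. Since $H\succeq cI_p$, its minimizer $\sqrt N(\wh\theta-\theta_0)$ also has the expansion (\ref{lin}). \qed

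\section*{Appendix B}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{Appendix B.1: Proof of Proposition \ref{prop2}}

We write $I(\cdot\,;\cdot)$ for mutual information in nats. Given the seed, the message has entropy at most $\ell\ln2$. Put $f(M,\theta)=E(\xi\mid M,\theta)$, so that $E|\xi-f|^2=r-\mI$. As $\xi$ is independent of $\theta$ and the seed, $I(\xi;M,\theta)\le\ell\ln2$. The maximum entropy property of the normal law gives $I(\xi;M,\theta)\ge(r/2)\ln\{r/(r-\mI)\}$. This proves the first claim.

For (\ref{key}), put $\lambda=\log(1/\sigma)$ and $\bar s=\sigma^{-2}\lambda^{-4}$, with $\sigma$ so small that $\lambda\ge1$ and $\bar s\ge1$. Let $\Gamma$ be an independent $r\times q$ matrix of standard normal variables. Define
\[
A_s=\sqrt s\,A+\Gamma,\qquad W=(L\theta_1+\xi,\ \theta_2),\qquad
\varepsilon(s)=E|A-E(A\mid A_s,M,W)|^2 .
\]

\noindent{\sc Step 1. A short message leaves $A$ uncertain.}
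We use the identity of \citet{guo}. For a square-integrable random vector $Z$ and an independent standard normal vector $\Gamma$, it states that
\[
I(Z;\sqrt{\bar s}Z+\Gamma)=\frac12\int_0^{\bar s}E|Z-E(Z\mid\sqrt sZ+\Gamma)|^2\,ds .
\]
Apply it to the conditional law of $A$ given $(M,W)$. The pair $(A,\Gamma)$ is independent of $W$ and the seed, so the chain rule gives
\begin{equation}\label{low}
\frac12\int_0^{\bar s}\varepsilon(s)\,ds=I(A;A_{\bar s}\mid M,W)\ge I(A;A_{\bar s})-\ell\ln2\ge\frac{rq}2\ln\bar s-C-\ell\ln2 .
\end{equation}
The last step holds because the differential entropy of $A_{\bar s}$ is at least that of $\sqrt{\bar s}A$.

\medskip\noindent{\sc Step 2. An informative message helps to estimate $A$ at every scale.}
Fix $1\le s\le\bar s$ and a column $l\le q$. Define
\[
\theta_1'=\theta_1+\frac{\xi-A_se_l}{L},\quad
\theta_2'=\theta_2+\frac{\sqrt s}{L}e_l,\quad
\xi'=\Gamma e_l,\quad
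\zeta'=\zeta-\sigma\sqrt s\,e_l .
\]
Then $\theta'$ is a function of $(W,A_s)$. Direct substitution shows that
\[
L(\theta_1'+A\theta_2')+\xi'=L(\theta_1+A\theta_2)+\xi,\qquad L\sigma\theta_2'+\zeta'=L\sigma\theta_2+\zeta .
\]
Thus the primed variables produce the same observation $(A,U)$ through (\ref{gauss}).

Given $(A,\xi,\Gamma)$, the pair $(\theta',\zeta')$ is a fixed translate of $(\theta,\zeta)$. A translation by $x$ changes $\Pi$, or the standard normal law, by at most $C|x|$ in total variation. Also, $E|\theta'-\theta|\le C\sqrt s/L\le C\sigma\sqrt s$. Hence the law of $(\theta',A,\xi',\zeta')$ is within $C\sigma\sqrt s$ of the law of $(\theta,A,\xi',\zeta)$, which equals that of $(\theta,A,\xi,\zeta)$. In both descriptions, $M$ is drawn from the same kernel given $(A,U)$, independently of the remaining variables. It follows that
\begin{equation}\label{tv}
d_{\rm TV}\{(\theta',\xi',M),(\theta,\xi,M)\}\le C\sigma\sqrt s .
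\end{equation}

Let $f_\lambda$ be the projection of $f$ onto the ball of radius $\lambda$, and let it be zero where $f$ is undefined. When $|\xi|\le\lambda$, we have $|\xi-f_\lambda|\le\min(|\xi-f|,2\lambda)$. When $|\xi'|>\lambda$, we have $|\xi'-f_\lambda|\le2|\xi'|$, and $E(|\xi'|^2;|\xi'|>\lambda)\le C/\lambda$. By (\ref{tv}),
\[
E|\Gamma e_l-f_\lambda(M,\theta')|^2\le r-\mI+C\lambda^2\sigma\sqrt s+C/\lambda .
\]
Now $s^{-1/2}\{A_se_l-f_\lambda(M,\theta')\}$ is an estimator of $Ae_l$ based on $(A_s,M,W)$. Summing over the $q$ columns gives
\begin{equation}\label{up}
\varepsilon(s)\le\frac qs\big(r-\mI+C\lambda^2\sigma\sqrt s+C/\lambda\big),\qquad1\le s\le\bar s .
\end{equation}

\noindent{\sc Step 3. Integration over the scales.}
We have $\varepsilon(s)\le rq$ for $s\le1$, as well as $\lambda^2\sigma\sqrt{\bar s}=1$ and $\ln\bar s\le2\lambda$. Hence (\ref{up}) gives $\int_0^{\bar s}\varepsilon(s)\,ds\le q(r-\mI)\ln\bar s+C$. Comparing this with (\ref{low}) yields $(q/2)\,\mI\ln\bar s\le\ell\ln2+C$, which is (\ref{key}). \qed

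\subsection*{Appendix B.2: Proof of Theorem \ref{thm2}a}

Since $\beta>0$, (\ref{trade}) implies $\log\bar\kappa=O(B)$. We can therefore let $J\to\infty$ so slowly that
\[
\epsilon_N=\{\log(2+\log\bar\kappa)+J+JK^{-1}\log N\}/B\to0 .
\]
Put $K'=\lfloor K\min\{\beta,(1-\sqrt{\epsilon_N})B/B^*\}\rfloor$, so that $K'/K\to\beta$. Use the shared seed to choose $K'$ workers uniformly at random, and run the protocol of Section \ref{sec:method} on them. The other workers send nothing.

The sum of $\log\kappa_k$ over the chosen workers has mean at most $K'\log\bar\kappa$. The bound (\ref{cost}) does not require (C5), so it applies to every choice. By Jensen's inequality, the expected total length is at most $K'B^*+C\epsilon_NKB$. This is at most $KB$ for large $N$.

The matrices $H'$ and $V'$ of the chosen subsystem are sample means of $K'\to\infty$ bounded matrices, with population means $H$ and $V$. Outside an event of vanishing probability, $|H'-H|+|V'-V|$ is thus bounded by a nonrandom null sequence. Theorem \ref{thm1} applies along every sequence of choices that obeys this bound, with sample size $K'n=\{\beta+o(1)\}N$. The limit law is $N(0,\beta^{-1}I_p)$ along each such sequence, and hence unconditionally. \qed

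\subsection*{Appendix B.3: Proof of Theorem \ref{thm2}b}

In each of the three models, the response has density $\exp\{yt-\varphi(t)\}$ with respect to a fixed measure, and $\Sigma=H^{-1}$. Put
\[
r=\lceil p/2\rceil,\quad q=\lfloor p/2\rfloor,\quad m=\lfloor n/p\rfloor,\quad v_0=\varphi''(0),\quad L=\sqrt{mv_0/p},\quad\sigma^2=\kappa_0/\bar\kappa .
\]
Suppose that $\beta$ is attainable. It suffices to work along an arbitrary subsequence on which $\sigma$ converges. Fix a small $\eta>0$. Let $\Pi$ be a continuously differentiable density supported in a ball around $0$, whose radius is small enough in terms of $\eta$.

\medskip\noindent{\sc Step 1. The designs.}
Let $A_1,A_2,\dots$ be independent and uniform on $[-1,1]^{r\times q}$. Give worker $k$ exactly $m$ copies of each row of $p^{-1/2}Q_{A_k}$ as covariate vectors, and let its remaining covariates be zero. These vectors have norm at most one. Since $\|Q_A^{-1}\|\le C/\sigma$, we have $\kappa_k\le\kappa_0/\sigma^2=\bar\kappa$ for a suitable $\kappa_0=\kappa_0(p)$. Since $\bar\kappa\le n+1$, we also have $L\sigma\ge c$.

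Note that $E(Q_A^\top Q_A)=\mathrm{diag}\{I_r,(r/3+\sigma^2)I_q\}$. By the strong law, the designs are almost surely admissible for all true values near $0$. Let $\mathcal A$ be the event that $K^{-1}\sum_kQ_{A_k}^\top Q_{A_k}\succeq I_p/6$. For large $N$, the budget holds for all designs in $\mathcal A$ and all $\theta$ in the support of $\Pi$. Otherwise the violations could be joined into one admissible sequence. Moreover, $P(\mathcal A\mid A_k)\to1$ uniformly, and the length of message $k$ does not depend on the other designs. Hence the expected lengths $\ell_k$, averaged over $A_k$ and $\theta\sim\Pi$, satisfy
\begin{equation}\label{budget}
K^{-1}\sum_k\ell_k\le\{1+o(1)\}B .
\end{equation}

\noindent{\sc Step 2. Reduction to the Gaussian experiment.}
Consider one worker, and put $t=p^{-1/2}Q_A\theta$. Let $Y_j^+$ be the sum of the $m$ responses at the $j$th design point. Given $A$, these sums are sufficient. The score for the first $r$ coordinates of $\theta$ is $L\xi^*$, where
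\[
\xi_j^*=\{Y_j^+-m\varphi'(t_j)\}/\sqrt{mv_0},\qquad j\le r .
\]
Let $\mI_k^*=E|E(\xi^*\mid M_k,\theta)|^2$, where $M_k$ includes the seed. We claim that, for large $N$, there is a message in the experiment (\ref{gauss}) with expected length at most $\ell_k+1$ whose information $\mI_k$ satisfies
\begin{equation}\label{transfer}
\mI_k^*\le\mI_k+C\eta^{1/8},
\end{equation}
with $C$ independent of $\eta$. For linear regression, $U=Y^+/\sqrt m$ follows (\ref{gauss}) exactly, and there is nothing to prove.

For the two discrete models, let $\phi$ be an increasing smooth bijection of $\mR$ that equals $(\varphi')^{-1}$ near $\varphi'(0)$. With independent $Z_j$ uniform on $(-1/2,1/2)$, put $U_j=\sqrt{mv_0}\,\phi\{(Y_j^++Z_j)/m\}$. Then $U$ determines $Y^+$, so the message can be generated from $(A,U)$ by a kernel that does not involve $\theta$.

Apply the local limit theorem for binomial or Poisson variables, a change of variables, and Scheff\'e's lemma along convergent sequences of $t_j$. They show that $U_j-\sqrt{mv_0}\,t_j$ approaches $N\{0,v_0/\varphi''(t_j)\}$ in total variation, uniformly for $t_j$ near $0$. By the delta method, for $j\le r$ it equals $\{v_0/\varphi''(t_j)\}\xi_j^*+o_p(1)$. The ratio $v_0/\varphi''(t_j)$ is as close to one as we wish when the support of $\Pi$ is small, and $\sqrt{mv_0}\,t=LQ_A\theta$. For large $N$, we can therefore couple the true experiment with (\ref{gauss}), keeping $(\theta,A)$ the same, so that with probability at least $1-\eta$ the two vectors $U$ agree and $|\xi-\xi^*|\le\eta$. Both $\xi$ and $\xi^*$ have bounded fourth moments, so $E|\xi-\xi^*|^2\le C\sqrt\eta$.

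Let $\varrho(A,U)$ be the ratio of the true to the Gaussian marginal density of $(A,U)$. In the Gaussian experiment, use the worker's kernel with probability $\min(1,\varrho)$, and otherwise send only a failure flag. This message $M^\circ$ has expected length at most $\ell_k+1$. It fails with probability at most $\eta$, so it can be coupled to equal $M_k$ with probability at least $1-2\eta$.

Let $f(M_k,\theta)=E(\xi^*\mid M_k,\theta)$, which has a bounded fourth moment. Let $f_\lambda$ be its projection onto the ball of radius $\lambda=\eta^{-1/8}$, set to zero where undefined. Then
\[
\mI_k\ge E\{2\xi^\top f_\lambda(M^\circ,\theta)-|f_\lambda(M^\circ,\theta)|^2\}\ge\mI_k^*-C(\lambda^2\sqrt\eta+\eta^{1/4}+\lambda^{-1}).
\]
The three errors come from replacing, in turn, $M^\circ$ by $M_k$, $\xi$ by $\xi^*$, and $f_\lambda$ by $f$. This proves (\ref{transfer}).

\medskip\noindent{\sc Step 3. Efficiency requires information.}
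Let $P_\theta$ be the joint law of the seed and all messages, with the designs integrated out. Given the seed and $\theta$, the messages are independent, and their probabilities are smooth in $\theta$. For $j\le r$, the Fisher information of $P_\theta$ in the direction $e_j$ is therefore $KL^2\iota_j(\theta)$, where
\[
\iota_j(\theta)=K^{-1}\sum_kE_\theta\{E(\xi_{kj}^*\mid M_k,\theta)^2\}\le C .
\]
Fix $h>0$ and let $x=h/(L\sqrt K)$. Write $\mathrm{aff}(P,P')=\int\sqrt{dP\,dP'}$. Differentiating the square root of the density along a segment and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{hell}
1-\mathrm{aff}(P_\theta,P_{\theta+xe_j})\le\frac{h^2}8\int_0^1\iota_j(\theta+sxe_j)\,ds .
\end{equation}

Fix $\theta$ in the support of $\Pi$. At both $\theta$ and $\theta+xe_j$, the matrix $H$ converges almost surely to the same nonrandom limit $H(\theta)$. It satisfies $H_{jj}(\theta)=p^{-2}E\varphi''(t_j)\ge(1-\eta)v_0/p^2$. Also, $\sqrt Nx\to hp/\sqrt{v_0}$. By attainability and dominated convergence over the designs, $\sqrt N(\check\theta-\theta)$ is asymptotically normal under both $P_\theta$ and $P_{\theta+xe_j}$. The limits have covariance $\{\beta H(\theta)\}^{-1}$, and their means differ by $hpe_j/\sqrt{v_0}$.

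Affinity cannot decrease on passing to a statistic, and it is upper semicontinuous under weak convergence. Thus the left side of (\ref{hell}) has lower limit at least $1-\exp\{-(1-\eta)\beta h^2/8\}$. Integrate (\ref{hell}) against $\Pi$ and apply Fatou's lemma. The shift by $sxe_j$ is negligible, because $\iota_j$ is bounded and $x\to0$. Summing over $j\le r$ and letting $h\to0$, we obtain
\begin{equation}\label{beta}
(1-\eta)\beta\le\liminf\frac1{rK}\sum_k\mI_k^*\le\liminf\frac1{rK}\sum_k\mI_k+C\eta^{1/8}.
\end{equation}

\noindent{\sc Step 4. Conclusion.}
Insert the first bound of Proposition \ref{prop2} into (\ref{beta}), use (\ref{budget}) and Jensen's inequality, and let $\eta\to0$. This gives $\beta\le1$. If $B$ is bounded by some $B_0$ along the subsequence, it gives $\beta\le1-2^{-2(B_0+1)/r}<1$.

Now let $B\to\infty$. If $\sigma$ has a positive limit, then $B^*$ is bounded and $B/B^*\to\infty$, so nothing more is needed. If $\sigma\to0$, then
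\[
rq\{\log(1/\sigma)-2\log\log(1/\sigma)\}=\{1+o(1)\}B^*\to\infty .
\]
By (\ref{key}) and (\ref{budget}), $(rK)^{-1}\sum_k\mI_k\le\{1+o(1)\}B/B^*+o(1)$. Letting $\eta\to0$ in (\ref{beta}) gives $\beta\le\liminf B/B^*$ along the subsequence. As the subsequence was arbitrary, (\ref{trade}) follows. \qed

\end{document}
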